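# A Type 2 Characterization of Near-Minimax Linear Estimation for Regression under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression, kernel methods and importance weighting all predict with a weighted sum of observed responses. Such linear estimators are nearly minimax over some parameter classes and far from minimax over others. Existing results treat particular families of classes. We give a necessary and sufficient condition. Over the unit ball of a Banach space, linear estimators are within a constant factor of minimax under every known design if and only if the space has type 2. The condition remains necessary for noisy fixed designs alone, for noisy i.i.d. designs alone, and for noiseless random designs alone. In dimension $n$, the worst-case ratio equals the type 2 constant up to a factor $O(\log^{3/2}n)$. For fixed noiseless designs, type 2 is not necessary under squared error, but it is necessary if all cotype 2 losses are allowed. The last result solves the Maurey extension problem.

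## 1 Introduction

In regression, a learner observes responses at training covariates and predicts the response at a test covariate. The joint law of these covariates is the *design*. The test covariate may follow a different distribution from the training data, as in covariate shift, survey sampling and off-policy evaluation. The most common estimators in these problems are linear in the responses.

Whether this restriction is costly depends on the parameter class. It costs a constant factor over ellipsoids (Pinsker, 1980; Pathak et al., 2024), and at most a logarithmic factor over intersections of ellipsoids (Juditsky and Nemirovski, 2018). Over sparse classes it can cost a polynomial factor (Donoho et al., 1990), which underlies several separations between neural networks and kernel methods (Hayakawa and Suzuki, 2020). For noiseless, randomly collected data, Chen et al. (2020) asked how far linear estimators can be from unrestricted ones, and proposed studying other norm constraints.

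These works leave open which classes make linear estimators nearly optimal for every design. The difficult direction is necessity: from an arbitrary norm, one must build a design on which all linear estimators fail. The deterministic version of this question is an old problem. Maurey (1974) proved that type 2 is sufficient there. To our knowledge, the converse was known only under additional structural assumptions (Casazza and Nielsen, 2003). We settle the statistical and deterministic questions with one construction.

Section 2 defines the model, and Section 3 reviews existing guarantees. Section 4 states our results and outlines the argument. Complete proofs are in Appendix B.

## 2 Background

### 2.1 Regression under a Known Design

Let $X$ be a real Banach space with unit ball $B$. The unknown parameter is $\theta\in B$, and covariates are elements of $X^*$. A *design* consists of a noise level $\sigma\ge0$ and a finitely supported distribution of $\omega=(\Phi,\psi)$. Here $\Phi=(\phi_1,\dots,\phi_m):X\to\mathbb R^m$ lists the training covariates and $\psi\in X^*$ is the test covariate. The learner knows the design and observes $\omega$ and
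$$y=\Phi\theta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_m).$$
It then predicts $\psi(\theta)$. The parameter is chosen before $\omega$ is drawn.

A design is *fixed* if $\Phi$ is deterministic, and *noiseless* if $\sigma=0$. It is *i.i.d.* if the $\phi_i$ are i.i.d. and independent of $\psi$.

Throughout, $|\cdot|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and all operators are bounded and linear.

### 2.2 The Price of Linearity

An estimator is a function $f(\omega,y)$, assumed measurable when $\sigma>0$. The minimax risk $R$ is defined by
$$R^2=\inf_f\sup_{\theta\in B}\mathbb E\big(f(\omega,y)-\psi(\theta)\big)^2.$$
The linear minimax risk $L$ restricts the infimum to $f(\omega,y)=\langle a(\omega),y\rangle$, where the weights depend arbitrarily on $\omega$. The *price of linearity* $\Lambda(X)$ is the smallest constant such that $L\le\Lambda(X)R$ for every design.

## 3 Existing Guarantees for Linear Estimators

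**The Use of Quadratic Hulls.** Donoho et al. (1990) studied orthosymmetric classes in the Gaussian sequence model. They showed that the linear risk depends only on the quadratic hull of the class, and that linear estimators are nearly minimax for quadratically convex classes. Their argument requires the class, the noise and the loss to share a coordinate system.

**The Use of Gaussian Priors.** Juditsky and Nemirovski (2018) and Pathak et al. (2024) allow general measurements. They obtain lower bounds from a Gaussian prior that mostly lies in the class. This gives sufficient conditions, and our sufficiency proof follows the same method.

**The Use of Operator Extensions.** For fixed noiseless designs, finding a linear estimator amounts to extending an operator from $\ker\Phi$ to $X$ (see Creutzig and Wojtaszczyk, 2004). Maurey (1974) proved that every operator from a subspace of a type 2 space into a cotype 2 space extends to the whole space. The *Maurey extension problem* asks whether this property characterizes type 2. Milman and Pisier (1986) showed that it implies weak type 2, a strictly weaker condition. Casazza and Nielsen (2003) obtained type 2 for spaces with the Gaussian average property, and in particular settled the case of Banach lattices.

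**Our Approach.** A space can fail to have type 2 through small contributions at many scales, with no single scale producing a large gap. We extract from this failure a weighted coordinate system that records all the scales. Each of our hard designs is built from this system.

## 4 Theoretical Analysis

### 4.1 Introduction to Type 2

The type 2 constant $T(X)$ is the smallest $T$ such that
$$\mathbb E\Big\|\sum_k g_kx_k\Big\|^2\le T^2\sum_k\|x_k\|^2$$
for all finite families in $X$. The space has *type 2* if $T(X)<\infty$. *Cotype 2* is defined by the reverse inequality, and every subspace of $L_1$ has cotype 2.

The spaces $\ell_q$, the Schatten classes $S_q$ and the Sobolev spaces $W^{k,q}$ have $T=O(\sqrt q)$ for $2\le q<\infty$. They do not have type 2 for $q<2$ or $q=\infty$.

### 4.2 Characterization for Statistical Designs

**Theorem 1.** *For an infinite-dimensional Banach space $X$, the following are equivalent.*

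- (a) *$X$ has type 2.*
- (b) *$L/R$ is bounded over all designs.*
- (c) *$L/R$ is bounded over fixed designs with $\sigma=1$.*
- (d) *$L/R$ is bounded over i.i.d. designs with $\sigma=1$.*
- (e) *$L/R$ is bounded over noiseless designs.*

*Moreover, $\Lambda(X)\le7T(X)$ in any dimension. When $\sigma>0$, the risk $L$ is attained by kernel ridge regression with a kernel determined by $B$ and the design.*

Thus type 2 identifies exactly the norm balls over which a suitably chosen kernel method is always nearly minimax. In finite dimension, it also determines the size of the gap.

**Theorem 2.** *There is an absolute constant $c>0$ such that every $n$-dimensional normed space satisfies*
$$\frac{c\,T(X)}{\log^{3/2}(2n)}\le\Lambda(X)\le7T(X).$$

### 4.3 Fixed Noiseless Designs

Each of the families (c)–(e) involves noise or random training covariates. When both are absent, the answer depends on the loss.

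A *recovery problem* consists of operators $\Phi:X\to\mathbb R^m$ and $\Psi:X\to Y$, where $Y$ is a finite-dimensional normed space. The error of $f:\mathbb R^m\to Y$ is $\sup_{\theta\in B}\|f(\Phi\theta)-\Psi\theta\|_Y$. Fixed noiseless designs correspond to Euclidean $Y$.

**Theorem 3.**

1. *If $X$ does not have type 2, the ratio of the best linear error to the best error is unbounded over recovery problems in which $Y$ is isometric to a subspace of $L_1$.*
2. *There is a space $X$ without type 2 for which $L/R$ is bounded over all fixed noiseless designs.*

**Corollary 4.** *A Banach space $X$ has type 2 if and only if every operator from a subspace of $X$ into a cotype 2 Banach space extends to $X$. The equivalence fails if only Hilbert-valued operators are required to extend.*

### 4.4 Higher Moments

Define $R_p$ and $L_p$ as $R$ and $L$, with the $L_p$ norm of the error in place of its $L_2$ norm. The guarantee of Theorem 1 fails for every finite $p>2$, even over Euclidean balls.

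**Proposition 5.** *Let $2<p<\infty$, and let $n$ be a sufficiently large power of two. Let $B$ be $[-1,1]^n$ or $\{\theta:|\theta|^2\le n\}$. There is a noiseless design that samples coordinates and targets their overall mean, for which $L_p\ge c_p\,n^{1/2-1/p}R_p$ with $c_p>0$.*

### 4.5 Sketch of Proof for the Main Result

The risk of a linear estimator under a prior depends only on the second moments of that prior. Under type 2, a Gaussian with the same second moments mostly lies in a constant multiple of $B$. Linear estimators are Bayes optimal for this Gaussian, which gives sufficiency.

If type 2 fails, we find coordinates $u:X\to\mathbb R^d$ and probability weights $s_i$ with two properties. First, linear estimators must treat $u(B)$ as if it supported a prior with identity covariance. Second, the $s$-weighted Gaussian width of $u(B)$ is arbitrarily small, once finitely many auxiliary functionals are measured.

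We observe these coordinates with unit noise and test coordinate $i$ with probability $s_i$. Linear estimators then have constant risk, while constrained least squares has small risk. For noiseless designs, random measurements of a nearly Euclidean subspace of $X$ supply the noise.

## 5 Conclusion

Type 2 characterizes the norm balls over which linear estimation is nearly minimax under every design. It also characterizes the Maurey extension property.

Our results have three limitations. First, the hard designs in Theorem 1 use general covariates and different training and test distributions. Narrower families may admit weaker conditions. In particular, we do not address the conjecture of Chen et al. (2020), which concerns coordinate sampling from the cube under squared error. Second, we do not know whether the logarithmic factor in Theorem 2 is necessary. Third, we do not give an efficient algorithm for finding the optimal kernel for a general norm.

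## A Extended Related Work

When both $\Phi$ and $\psi$ are deterministic, affine estimators are nearly minimax over every convex class (Donoho, 1994). Our gaps therefore need a random test covariate or random training covariates. Neykov (2025) uses type 2 to obtain efficient estimators in the Gaussian sequence model.

In finite-population estimation, Brown-Cohen (2021) gives fast algorithms for linear weights under $\ell_2$ and $\ell_\infty$ constraints. Aronow and Lopatto (2026) study minimax unbiased estimation, and Kandiros et al. (2026) bound minimax risks for network experiments.

Our proofs borrow several ideas. Lemma 8 uses the trace duality of Figiel and Tomczak-Jaegermann (1979). Lemma 10 is a multiscale version of the low-$M^*$ estimate, proved by the symmetrization method presented in Vershynin (2015). In Section B.5, adjoining a Hilbert summand and combining $L_1$ and $L_2$ norms in the target follow the spirit of Casazza and Nielsen (2003).

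## B Missing Proofs

Let $\kappa(X)$ be the supremum over $r$ of the norm of the projection $\chi\mapsto\sum_{k\le r}g_k\mathbb E[g_k\chi]$ on $L_2(X^*)$, where $g\in\mathbb R^r$. We use the following results.

- **Pisier (1982).** If $\kappa(X)=\infty$, then for every $d$ there are $x_1,\dots,x_d\in X$ with $\frac12\sum|c_i|\le\|\sum c_ix_i\|\le\sum|c_i|$ for all $c\in\mathbb R^d$.
- **Pisier (1989, Chapter 2).** If $\dim X=n$, then $\kappa(X)=O(\log 2n)$.
- **Dvoretzky's theorem** (Pisier, 1989, Chapter 4). For every $M$, every infinite-dimensional Banach space admits an operator $v'$ from $\mathbb R^M$ into it with $|z|/2\le\|v'z\|\le|z|$.

### B.1 Sufficiency of Type 2

Let $\mathcal V$ be the set of operators $v:\mathbb R^r\to X$, for any $r$, with $\sum_k\|ve_k\|^2\le1$. Define
$$\delta_v(\omega)^2=\min_{a\in\mathbb R^m}\big\{|v^*(\psi-\Phi^*a)|^2+\sigma^2|a|^2\big\}.$$
This is the posterior variance of $\psi(\theta)$ under the prior $\theta=vg$.

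**Lemma 6.** *We have $L^2=\sup_{v\in\mathcal V}\mathbb E\,\delta_v^2$. If $\sigma>0$, kernel ridge regression attains $L$.*

*Proof.* The covariates of the design span a finite-dimensional space. On this space, let $Q_0$ be the convex hull of the quadratic forms $\phi\mapsto\phi(\theta)^2$ with $\theta\in B$. Its elements are exactly the forms $|v^*\phi|^2$ with $v\in\mathcal V$, and its closure $Q$ is compact. The function
$$H(a,q)=\mathbb E\big[q(\psi-\Phi^*a(\omega))+\sigma^2|a(\omega)|^2\big]$$
is convex in $a$ and affine in $q$. The minimax theorem gives
$$L^2=\inf_a\max_{q\in Q}H(a,q)=\max_{q\in Q}\inf_aH(a,q).$$
The function $\inf_aH(a,\cdot)$ is finite and concave, and $Q_0$ contains the relative interior of $Q$. Its suprema over $Q_0$ and $Q$ therefore agree.

If $\sigma>0$, coercivity in $a$ gives a saddle point $(a_*,q_*)$. The unique minimizer of $H(\cdot,q_*)$ is the vector of ridge weights whose kernel is the bilinear form of $q_*$. ∎

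Fix $v\in\mathcal V$ and an estimator $f$. Put $\tau=1/(2T(X))\le1$ and draw $\theta=\tau vg$. Markov's inequality gives $\mathbb P(\theta\notin B)\le1/4$.

Given $\omega$ and $y$, the variable $\psi(\theta)$ is Gaussian with standard deviation $\delta_{\tau v}(\omega)\ge\tau\delta_v(\omega)$. Hence, for each $\omega$, the error is at least $\tau\delta_v/2$ with probability at least $\mathbb P(|g_1|\ge1/2)>0.6$. With probability at least $1/3$, this happens and $\theta\in B$. Thus
$$\sup_{\theta\in B}\mathbb E(f-\psi(\theta))^2\ge\frac{\tau^2}{12}\,\mathbb E\delta_v^2.$$
Lemma 6 gives $L^2\le48\,T(X)^2R^2$. This proves $\Lambda(X)\le7T(X)$, and shows that (a) implies (b)–(e).

### B.2 Witnesses to the Failure of Type 2

Say that a finite set of unit functionals $(y_i)$ *half-norms* a subspace $Z$ if $\|z\|\le2\max_i|y_i(z)|$ on $Z$. Every finite-dimensional subspace has such a set.

**Lemma 7.** *For every finite-dimensional $Z\subset X$, there are a projection $\Pi$ onto $Z$ and an operator $N_0:X\to\mathbb R^l$ vanishing on $Z$ such that $\|\Pi\theta\|\le2(\|\theta\|+|N_0\theta|)$ for all $\theta$.*

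*Proof.* Take any bounded projection $\Pi$ and functionals $(y_i)$ that half-norm $Z$. Set $(N_0\theta)_i=y_i(\theta-\Pi\theta)$. ∎

For positive weights $s_1,\dots,s_d$ summing to one, write $\langle h,h'\rangle_s=\sum_is_ih_ih_i'$, with norm $|\cdot|_s$. For a matrix $A$ with $d$ rows, write $\|A\|_s^2=\sum_k|Ae_k|_s^2$. Then $\|I\|_s=1$, and for $c>0$,
$$\|I-A\|_s^2+c\|A\|_s^2\ge\frac c{1+c}.\tag{1}$$

An *$\eta$-witness* consists of such weights and operators $v:\mathbb R^d\to X$, $u:X\to\mathbb R^d$ and $N:X\to\mathbb R^l$, with $uv=I$ and $Nv=0$, satisfying two conditions.

- **(W1)** $\|Cv\|_{\rm HS}\le\|C\|$ for every operator $C$ from $X$ to a Euclidean space.
- **(W2)** $\mathbb EW(g)\le\eta$, where $W(z)=\sup_{\theta\in B}\{\langle z,u\theta\rangle_s-|N\theta|\}$.

The function $W$ is convex. It dominates the seminorm
$$W_0(z)=\sup_{\theta\in B\cap\ker N}\langle z,u\theta\rangle_s.$$
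If $C:X\to\mathbb R^d$ is random with finitely many values, stacking these values and applying (W1) gives
$$\mathbb E\|Cv\|_s^2\le\sup_{\theta\in B}\mathbb E|C\theta|_s^2.\tag{2}$$

**Lemma 8.** *If $\kappa(X)<\infty$ and $0<t<T(X)$, there is a $(\kappa(X)/t)$-witness with $N=0$. If $X$ does not have type 2, there is an $\eta$-witness for every $\eta>0$.*

*Proof.* Choose $v_0\in\mathcal V$ with $\mathbb E\|v_0g\|^2>t^2$. By duality, there is $\chi\in L_2(X^*)$ of norm at most one with $\mathbb E\,\chi(v_0g)>t$. Define $(w\theta)_k=\mathbb E[g_k\chi(\theta)]$. Then
$$\operatorname{tr}(wv_0)>t,\qquad \mathbb E\sup_{\theta\in B}\langle g,w\theta\rangle\le\kappa(X).$$
Take a reduced singular value decomposition $wv_0=UDV^\top$, so that $\operatorname{tr}D>t$. Set
$$v=v_0V,\qquad u=D^{-1}U^\top w,\qquad s_i=D_{ii}/\operatorname{tr}D.$$
Then $uv=I$. Condition (W1) follows from $\|Cv_0V\|_{\rm HS}\le\|Cv_0\|_{\rm HS}\le\|C\|$. Also $\langle g,u\theta\rangle_s=\langle Ug,w\theta\rangle/\operatorname{tr}D$. Since $Ug$ is distributed as an orthogonal projection of a standard Gaussian, Jensen's inequality gives (W2).

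This proves the first claim, and the second when $\kappa(X)<\infty$.

If $\kappa(X)=\infty$, take $x_1,\dots,x_d$ from Pisier's theorem and apply Lemma 7 to their span. Set
$$ve_i=x_i/\sqrt d,\qquad u=v^{-1}\Pi,\qquad s_i=1/d,\qquad N=\lambda N_0.$$
Condition (W1) holds because $v\in\mathcal V$. For $\theta\in B$, we have $\|u\theta\|_1\le4\sqrt d\,(1+|N_0\theta|)$. With $\zeta=4\|g\|_\infty/\sqrt d$, this gives
$$W(g)\le\zeta+(\zeta-\lambda)_+\|N_0\|.$$
Choosing first $d$ and then $\lambda$ large makes the expectation at most $\eta$. ∎

The next lemma adjoins a Euclidean subspace to a witness.

**Lemma 9.** *Let $X$ be infinite-dimensional, and fix a witness and an integer $M$. There are operators $v':\mathbb R^M\to X$ and $u':X\to\mathbb R^M$, and a finite-rank operator $N'$ with $\ker N'\subset\ker N$, such that*
$$\|v'\|\le1,\quad u'v'=I,\quad uv'=0,\quad u'v=0,\quad N'v=0,\quad N'v'=0,$$
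*and $|u'\theta|\le12\|\theta\|$ on $\ker N'$.*

*Proof.* Choose functionals that half-norm the range of $v$. Intersect their kernels with $\ker u\cap\ker N$. This subspace has finite codimension, so Dvoretzky's theorem provides $v'$ with range inside it.

For $x$ in the range of $v$, we have $\|x\|\le2\|x+v'z\|$. Therefore $|z|\le6\|x+v'z\|$.

Apply Lemma 7 to the direct sum of the ranges of $v$ and $v'$. Define $u'\theta=z$, where $\Pi\theta=x+v'z$, and set $N'=(N,N_0)$. On $\ker N'$, we have $|u'\theta|\le6\|\Pi\theta\|\le12\|\theta\|$. The identities hold by construction. ∎

### B.3 Necessity in Theorem 1

Suppose that $X$ does not have type 2, and fix an $\eta$-witness. In each design below, the target is $(u\theta)_i$ with probability $s_i$, independently of the training covariates. The task is therefore to estimate $u\theta$ under the loss $|\cdot|_s^2$. We show that $R^2=O(\eta)$ and $L^2=\Omega(1)$. Letting $\eta\to0$ then completes the proof.

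**Fixed designs.** For a large $\lambda$, observe
$$y=u\theta+\xi,\qquad y'=\lambda N\theta+\xi'.$$
Let $K$ be the closure of $\{(u\theta,N\theta):\theta\in B\}$. Let $(\hat h,\hat k)$ minimize $\frac12|y-h|_s^2+|y'/\lambda-k|$ over $K$. The component $\hat h$ is unique and continuous in the data. Comparing the objective with its value at $(u\theta,N\theta)$ gives
$$\tfrac12|\hat h-u\theta|_s^2\le\langle\xi,\hat h-u\theta\rangle_s-|\hat k-N\theta|+\frac{2|\xi'|}\lambda\le2W(\xi)+\frac{2|\xi'|}\lambda.$$
The last step uses $K-K=2K$. Hence $R^2\le5\eta$ for large $\lambda$.

A linear estimator has the form $Ay+A'y'$. Its bias operator $C=u-Au-\lambda A'N$ satisfies $Cv=I-A$. Its variance is at least $\|A\|_s^2$. By (1) and (2), $L^2\ge1/2$.

**I.i.d. designs.** Let $m$ be the number of rows of the preceding design. Draw $n$ of these rows uniformly with replacement, and multiply each by $\sqrt{2m/n}$. Let $\mathcal E$ be the event that every row appears between $n/(2m)$ and $2n/m$ times. Its probability tends to one as $n\to\infty$.

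On $\mathcal E$, averaging and rescaling repeated responses gives the preceding experiment, with independent noise variances in $[1/4,1]$. By convexity of $W$, the upper bound above still holds. Predicting zero outside $\mathcal E$ gives $R^2\le6\eta$ for large $n$.

For a linear estimator, equalizing the weights of repeated rows preserves the bias and does not increase the variance. Hence (1) and (2) give, for large $n$,
$$L^2\ge\inf_A\mathbb E\,\mathbf 1_{\mathcal E}\big(\|I-A\|_s^2+\tfrac14\|A\|_s^2\big)\ge\frac{\mathbb P(\mathcal E)}5\ge\frac16,$$
where $A$ may depend on the sampled rows.

**Noiseless designs.** Let $\Gamma$ be a $d\times M$ matrix of independent uniform signs. Choose $M$ so large that $\Gamma\Gamma^\top/M\succeq I/2$ with probability at least $1/2$. Apply Lemma 9, and observe
$$N'\theta\qquad\text{and}\qquad y=u\theta+\Gamma u'\theta.$$

For the upper bound, choose $\theta_0\in B$ with $N'\theta_0=N'\theta$, using only the value $N'\theta$. Then $\Delta=\theta-\theta_0$ lies in $2B\cap\ker N'$ and does not depend on $\Gamma$. The learner can compute $u\Delta+\Gamma z$, where $z=u'\Delta$ satisfies $|z|\le24$.

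Let $\hat h$ be the $|\cdot|_s$-projection of this vector onto the closure of $u(2B\cap\ker N')$, and predict $u\theta_0+\hat h$. The projection inequality gives
$$|\hat h-u\Delta|_s^2\le\langle\Gamma z,\hat h-u\Delta\rangle_s\le4W_0(\Gamma z).$$
Writing a Gaussian matrix as signs times absolute values, Jensen's inequality gives $\mathbb EW_0(\Gamma z)\le\sqrt{\pi/2}\,|z|\,\mathbb EW_0(g)$. Thus $R^2\le121\eta$.

A linear estimator has error operator $C=u-A(u+\Gamma u')-A'N'$, where $A$ and $A'$ depend on $\Gamma$. We have $Cv=I-A$ and $Cv'=-A\Gamma$. By (2), its worst-case mean squared error is at least $\mathbb E\|I-A\|_s^2$. Averaging over $\theta=v'e_k$ shows that it is also at least $\mathbb E\|A\Gamma\|_s^2/M$.

By (1), the sum of these two quantities is at least $\frac12\cdot\frac13$. Hence $L^2\ge1/12$. ∎

### B.4 A Multiscale Section and the Proof of Theorem 2

Fix an $\eta$-witness with $\eta\le1/12$. Define
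$$I_j=\{i:2^{-j}<s_i\le2^{1-j}\},\quad d_j=|I_j|,\quad m_j=\lfloor d_j/2\rfloor,\quad\mathcal J=\{j:d_j\ge2\}.$$
For $j\in\mathcal J$, we have $m_j\ge d_j/3$. Write $h_{(j)}$ for the restriction of $h$ to $I_j$, and set
$$\rho(h)=\sum_{j\in\mathcal J}2^{-j}\sqrt{m_j}\,|h_{(j)}|.$$
The Cauchy–Schwarz inequality gives $\rho(h)\le|h|_s$.

Applying (W1) to functionals shows that $ve_i\in B$. Hence $W_0(g)\ge s_i|g_i|$, so $\max_is_i\le\sqrt{\pi/2}\,\eta$. The blocks with $d_j=1$ have total weight at most $4\max_is_i\le1/2$. Consequently,
$$\sum_{j\in\mathcal J}2^{-j}d_j\ge\tfrac14.\tag{3}$$

**Lemma 10.** *There are subspaces $F_j\subset\mathbb R^{I_j}$, $j\in\mathcal J$, with $\dim F_j\ge d_j/2$, such that $F=\bigoplus_{j\in\mathcal J}F_j\subset\mathbb R^d$ satisfies*
$$\rho(u\theta)\le3\eta\|\theta\|\qquad\text{whenever }N\theta=0\text{ and }u\theta\in F.$$

*Proof.* Take independent standard Gaussian vectors $\gamma_{jk}\in\mathbb R^{I_j}$ for $j\in\mathcal J$ and $k\le m_j$. Set
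$$G(h)=\sum_{j\in\mathcal J}\frac{2^{-j}}{\sqrt{m_j}}\sum_{k\le m_j}|\langle\gamma_{jk},h_{(j)}\rangle|.$$
Then $\mathbb EG(h)=\sqrt{2/\pi}\,\rho(h)$. Let all suprema range over $h\in u(B\cap\ker N)$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Section 4.2) give, with independent signs $\varepsilon_{jk}$,
$$
\begin{aligned}
\mathbb E\sup_h\{\mathbb EG(h)-G(h)\}
&\le2\,\mathbb E\sup_h\sum_{j,k}\frac{2^{-j}}{\sqrt{m_j}}\,\varepsilon_{jk}\langle\gamma_{jk},h_{(j)}\rangle\\
&=2\,\mathbb E\sup_h\sum_{j\in\mathcal J}2^{-j}\langle g_{(j)},h_{(j)}\rangle\\
&\le2\,\mathbb EW_0(g)\le2\eta.
\end{aligned}
$$
The third line uses Jensen's inequality and $2^{-j}\le s_i$ on $I_j$.

Fix a realization for which the supremum is at most $2\eta$. Let $F_j$ be the orthogonal complement of $\{\gamma_{jk}\}_k$. Since $G$ vanishes on $F$, every $h\in F\cap u(B\cap\ker N)$ satisfies $\rho(h)\le\sqrt{2\pi}\,\eta\le3\eta$. ∎

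**Proof of Theorem 2.** The upper bound was proved in Section B.1. For the lower bound, apply Lemma 8 with $t=T(X)/2$. This gives a witness with $\eta=2\kappa(X)/T(X)$, $N=0$ and $d\le n$. If $\eta>1/12$, then $T(X)=O(\log2n)$ and the claim follows from $\Lambda(X)\ge1$.

Otherwise, observe $\Phi\theta=P_{F^\perp}u\theta$ without noise. The task is to estimate
$$\Psi\theta=\big(2^{-j}\sqrt{m_j}\,(u\theta)_{(j)}\big)_{j\in\mathcal J}$$
in Euclidean norm. This loss is realized by testing a uniformly random, suitably rescaled coordinate.

Since $|\Psi\theta|\le\rho(u\theta)$, any $\theta_0\in B$ consistent with the data has error at most $6\eta$. The error operator $C$ of a linear estimator agrees with $\Psi$ on $v(F)$. By (W1),
$$\|C\|^2\ge\sum_{j\in\mathcal J}4^{-j}m_j\dim F_j\ge\frac16\sum_{j\in\mathcal J}(2^{-j}d_j)^2.$$
Blocks with $2^{-j}\le1/(8d)$ contribute at most $1/8$ to (3). At most $\log_2(8d)$ blocks remain. By Cauchy–Schwarz, $L^2\ge1/(384\log_2(8d))$. Combining this with $R\le6\eta$ and $\kappa(X)=O(\log2n)$ proves the theorem. ∎

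### B.5 Proof of Theorem 3(1)

Fix an $\eta$-witness with $\eta\le1/12$. Take $F$ from Lemma 10, and apply Lemma 9 with $M=d$. Let $S=\operatorname{diag}(s_i)$, and let $Y$ be $\mathbb R^d$ with the norm
$$\|h\|_Y=\frac{\rho(h)}\eta+\frac{|h|_s}{\sqrt\eta}.$$
This is a sum of Euclidean seminorms, so $Y$ embeds isometrically in $L_1$. Set $\Psi=u$ and
$$\Phi\theta=\big(N'\theta,\ P_{F^\perp}u\theta,\ u\theta-\sqrt\eta\,S^{-1/2}u'\theta\big).$$
On $\ker\Phi$, we have $\rho(u\theta)\le3\eta\|\theta\|$ and $|u\theta|_s=\sqrt\eta\,|u'\theta|\le12\sqrt\eta\,\|\theta\|$. Thus $\|u|_{\ker\Phi}\|\le15$. Choosing any consistent point of $B$ gives error at most $30$.

For $h\in F$, define
$$\theta_h=vh+\eta^{-1/2}v'S^{1/2}h.$$
Then $\theta_h\in\ker\Phi$ and $u\theta_h=h$. Let $C:X\to Y$ be any operator with $C\theta_h=h$ for all $h\in F$. The error operator of every linear estimator has this property.

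By the definition of $Y$, we have $\rho(C\theta)\le\eta\|C\|\|\theta\|$ and $|C\theta|_s\le\sqrt\eta\,\|C\|\|\theta\|$. Therefore
$$\rho(h)\le\rho(Cvh)+\eta^{-1/2}\rho(Cv'S^{1/2}h)\le|Cvh|_s+\sqrt\eta\,\|C\|\,|h|_s.\tag{4}$$
Let $h$ be a standard Gaussian vector on $F$. Then $\mathbb E|h|_s\le1$, and (W1) gives $\mathbb E|Cvh|_s\le\|Cv\|_s\le\sqrt\eta\,\|C\|$. Also $\mathbb E|h_{(j)}|\ge\sqrt{2\dim F_j/\pi}$. By (3),
$$\mathbb E\rho(h)\ge\frac1{\sqrt{3\pi}}\sum_{j\in\mathcal J}2^{-j}d_j\ge\frac1{13}.$$
Taking expectations in (4) yields
$$\|C\|\ge\frac1{26\sqrt\eta}.\tag{5}$$
Letting $\eta\to0$ proves the claim. ∎

### B.6 Proof of Theorem 3(2)

Let $\mathcal T$ be the 2-convexified Tsirelson space. We use three known properties (Johnson, 1980; Bellenot, 1984; Casazza and Shura, 1989).

- **(T1)** $\mathcal T$ is reflexive, has type 2 and has a 1-unconditional basis $(t_i)$. It is not isomorphic to a Hilbert space.
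- **(T2)** Every subspace of $\overline{\operatorname{span}}\{t_i:i>n\}$ of dimension at most $2^{2^n}$ is isomorphic to a Euclidean space, with a constant independent of $n$.
- **(T3)** $\mathcal T$ is a 2-convex lattice of finite cotype. It therefore has an equivalent 2-uniformly smooth norm $\|\cdot\|_\circ$ (Lindenstrauss and Tzafriri, 1979, Section 1.f). Equivalently, the gradient $J$ of $\frac12\|\cdot\|_\circ^2$ is $\beta$-Lipschitz for some $\beta$.

Take $X=\mathcal T^*$. It has cotype 2. A space with both type 2 and cotype 2 is isomorphic to a Hilbert space (Kwapień, 1972), so $X$ does not have type 2. Below, $\lesssim$ hides constants depending only on $\mathcal T$.

**Lemma 11.** *For every $v:\mathbb R^r\to X$ in $\mathcal V$, every subspace $F\subset\mathbb R^r$ has an orthonormal basis $(f_i)$ with $\sum_i\|vf_i\|^2\lesssim1$.*

*Proof.* Set $n_1=10$ and $n_{j+1}=(1+2n_j)^{3n_j}$. We construct subspaces $F=F_1\supset F_2\supset\cdots$ whose codimensions $c_j$ in $F$ satisfy $c_j\le3n_j$.

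Given $F_j$, let $z_k$ be the projection of $e_k$ onto $F\ominus F_j$. The unit sphere of this space has a $(1/n_j)$-net of size at most $(1+2n_j)^{c_j}\le n_{j+1}$. Partition $\{k:z_k\ne0\}$ into cells according to the net point nearest to $z_k/|z_k|$. Let $F_{j+1}$ consist of those $f\in F_j$ for which $vf$ vanishes on $t_1,\dots,t_{n_{j+1}}$ and
$$\sum_{k\in\text{cell}}|z_k|f(k)=0\qquad\text{for every cell}.\tag{6}$$
Then $c_{j+1}\le3n_j+2n_{j+1}\le3n_{j+1}$.

Choose an orthonormal basis of each $F_j\ominus F_{j+1}$, and call it *level $j$*. Complete these levels with a basis of $\bigcap_jF_j$. This last subspace lies in $\ker v$ and contributes nothing. Let $b^2=\sum_i\|vf_i\|^2$.

Choose $y_i\in\mathcal T$ with $\|y_i\|=\|vf_i\|$ and $\langle vf_i,y_i\rangle=\|vf_i\|^2$. By (T1), for $f_i$ in level $j\ge2$, we may take $y_i$ supported after $n_j$. Define
$$D_j(k)=\sum_{i\in\text{level }j}f_i(k)\,y_i.$$
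Since $v\in\mathcal V$, Cauchy–Schwarz gives
$$b^2=\sum_k\Big\langle ve_k,\sum_jD_j(k)\Big\rangle\le\Big(\sum_k\Big\|\sum_jD_j(k)\Big\|^2\Big)^{1/2}.\tag{7}$$

*Within one level.* Level $j$ has at most $3n_{j+1}\le2^{2^{n_j}}$ elements. By (T2), its vectors $y_i$ span a uniformly Euclidean space when $j\ge2$. The same holds for level 1, whose size is bounded by an absolute constant. Orthonormality then gives
$$\sum_k\|D_j(k)\|^2\lesssim\sum_{i\in\text{level }j}\|y_i\|^2.\tag{8}$$

*Across levels.* Put $\Sigma_j=D_j+D_{j-2}+\cdots$, with $\Sigma_0=0$. By (T3),
$$\|\Sigma_{j+1}(k)\|_\circ^2\le\|\Sigma_{j-1}(k)\|_\circ^2+2\langle J(\Sigma_{j-1}(k)),D_{j+1}(k)\rangle+\beta\|D_{j+1}(k)\|_\circ^2.\tag{9}$$
Use the vectors $z_k$ from step $j$. We can write $\Sigma_{j-1}(k)=Az_k$, where $A$ sends each basis vector $f_i$ of $F\ominus F_j$ to $y_i$ or to zero. In particular, $\|A\|\le b$.

The map $J$ is positively homogeneous, so $J(Az_k)=|z_k|\,J(Az_k/|z_k|)$. If we replace $z_k/|z_k|$ by its net point, the cross terms in (9) sum to zero over $k$, by (6). The Lipschitz property therefore gives
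$$\Big|\sum_k\langle J(Az_k),D_{j+1}(k)\rangle\Big|\lesssim\frac b{n_j}\sum_k|z_k|\,\|D_{j+1}(k)\|\lesssim\frac{b^2}{\sqrt{n_j}}.$$
The last step uses (8) and $\sum_k|z_k|^2=c_j\le3n_j$.

Sum (9) over $k$, and over even and odd levels separately. By (8) and $\sum_jn_j^{-1/2}<\infty$, the right side of (7) is $\lesssim b$. Hence $b\lesssim1$. ∎

Now consider a fixed noiseless design, and set
$$R_0^2=\sup_{x\in B\cap\ker\Phi}\mathbb E\psi(x)^2.$$
For such $x$, the parameters $x$ and $-x$ produce the same data, so $R\ge R_0$.

For $v\in\mathcal V$, apply Lemma 11 to $F=\ker(\Phi v)$. Since $\delta_v=|P_Fv^*\psi|$ and $vf_i\in\ker\Phi$,
$$\mathbb E\delta_v^2=\sum_i\mathbb E\psi(vf_i)^2\le R_0^2\sum_i\|vf_i\|^2\lesssim R_0^2.$$
Lemma 6 gives $L\lesssim R_0\le R$. ∎

### B.7 Proof of Corollary 4

Sufficiency of type 2 is Maurey's theorem. For necessity, suppose that $X$ does not have type 2. Then none of its closed finite-codimensional subspaces has type 2.

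Start with $X_1=X$. Apply Section B.5 inside $X_n$, and set $E_n=\{\theta_h:h\in F\}$. By (5), a small enough $\eta$ gives an operator $u_n:E_n\to Y_n$ of norm at most $15$ whose extensions to $X_n$ all have norm at least $4^n$. Let $X_{n+1}$ be the intersection of $X_n$ with the kernels of functionals that half-norm $E_1+\cdots+E_n$.

For a finite sum $x=\sum_nx_n$ with $x_n\in E_n$, every partial sum has norm at most $2\|x\|$. Hence $\|x_n\|\le4\|x\|$. The map
$$x\longmapsto(2^{-n}u_nx_n)_n$$
therefore defines a bounded operator from the closed span of the $E_n$ into the $\ell_1$-sum of the $Y_n$. This target embeds in an $L_1$ space, so it has cotype 2. A bounded extension to $X$ would extend each $u_n$ with norm $O(2^n)$, which is a contradiction.

For the last assertion, take $X=\mathcal T^*$ and a Hilbert-valued operator $U$ on a subspace $E$. For finite-dimensional $Z\subset E$, apply Lemma 7 and consider the recovery problem $\Phi=N_0$, $\Psi=U\Pi$. It has $R_0\le2\|U\|$. By Section B.6, some linear error operator has norm $\lesssim\|U\|$. This operator agrees with $U$ on $Z$. A weak-operator cluster point along the net of all such $Z$ extends $U$ to $X$. ∎

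### B.8 Proof of Proposition 5

Index the coordinates by $\mathbb F_2^D$, where $n=2^D$. Fix an integer $r>p/2$, put $k=2r-1$, and assume $n\ge2^{k+1}$. Observe $\theta$ on $k$ independent, uniformly random affine hyperplanes.

The mean on a hyperplane with normal $\alpha\ne0$ is $\hat\theta(0)\pm\hat\theta(\alpha)$, where $\hat\theta$ denotes the Fourier coefficients. By Parseval's identity, its mean squared error is at most $1/(n-1)$. The median of the $k$ means therefore has error greater than $t$ with probability at most $2^k((n-1)t^2)^{-r}$. Integrating this tail gives $R_p=O_p(n^{-1/2})$.

With probability at least $1/2$, the $k$ normals are linearly independent. The unobserved coordinates then form an affine subspace $E$ of codimension $k$. On this event, every linear estimator has error $2^{-k}$ at $\theta=\mathbf 1_E$.

The vector $\mathbf 1_E$ is an average of $2^k$ signed characters. By linearity, the error at one of these characters is at least $2^{-k}$ in absolute value. All $n$ characters belong to $B$, so averaging over them gives $L_p^p\ge2^{-kp}/(2n)$. Combining the two bounds proves the proposition. ∎
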